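\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pw}{\mathrm{pw}}

\title{An Energy Proof of the DSAN Error Bound\\ for Elliptic Interface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Kang, Yue and Xu recently bounded the $L^2$ error of their Domain-Specific Adaptation Network (DSAN) for elliptic interface problems by approximation, optimization, and sampling terms. The core of their theorem is a stability estimate, which they base on the piecewise $H^2$ regularity of transmission problems. We prove the same theorem, under the same hypotheses, with no elliptic regularity theorem and no dual problem. Extending the jumps of the error along the normals gives an explicit formula for the error. Each term is bounded directly or by the basic energy estimate, except for a sum of tangential derivatives, which is handled by one change of variables. The argument also applies to coefficients for which piecewise $H^2$ regularity fails.
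\end{abstract}

\section{Introduction}

Diffusion through a composite medium leads to an elliptic equation whose coefficient, solution, and flux may jump across internal surfaces. Physics-informed neural networks \cite{RPK} treat such equations by minimizing sampled squares of the residuals. Their analysis needs a stability estimate that converts small residuals into a small error. The obstacle is that the loss measures boundary values and solution jumps in $L^2$, whereas the usual energy estimate requires them in $H^{1/2}$.

One line of work strengthens the loss. Wu et al.\ \cite{WZTL} penalize tangential derivatives of the boundary and interface residuals and obtain convergence in the piecewise $H^2$ norm. A second line keeps the loss and measures the error in a weaker norm. Without interfaces, Zeinhofer, Masri and Mardal \cite{ZMM} do this by $H^2$ regularity, duality, and interpolation. Hu and Wu \cite{HW} obtain $L^2$ stability for one interface and a piecewise constant scalar coefficient, starting from an earlier a priori estimate. Luo, Kang, Yue and Xu \cite{LKYX} allow many interfaces and piecewise Lipschitz matrix coefficients. Their main result, \cite[Theorem~3.8]{LKYX}, bounds the total error of the Domain-Specific Adaptation Network (DSAN). Its stability step rests on a piecewise $H^2$ regularity theorem \cite[Lemma~3.1]{LKYX}, which carries nearly all of the analytic difficulty.

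We show that this regularity theorem can be dispensed with. If the jump of the error is extended constantly along the normals and cut off, then the extension and its normal derivative are controlled by the $L^2$ norm of the jump. Only its tangential derivatives can be large. The solution operator of the weak problem absorbs one tangential derivative, and stability follows.

The tools are classical. The absorption lemma is a low-regularity form of Nirenberg's translation argument \cite{Nir}, with flows in place of translations. The closest earlier work is that of Gro{\ss}e and Nistor \cite[Section~7]{GN} and, for transmission problems, Labrunie, Mohsen and Nistor \cite[Lemma~2.25 and Section~3.3]{LMN}, where this commutation is one step in a proof of regularity. Extension along normals is also standard; see \cite{ZZ} for a recent use in neural solvers. The sampling argument is the usual one \cite{BM}, and the final splitting of the error follows \cite{LKYX,ZMM}. Our contribution is to apply the commutation directly to the error, through formula \eqref{e.rep}, which removes the remaining steps of the regularity proof.

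Section~\ref{s.method} fixes the problem and the notation. Section~\ref{s.analysis} states the results and compares the two routes, and Section~\ref{s.concl} gives conclusions. Complete proofs are in Appendix~\ref{a.proof}.

\section{Methodology}\label{s.method}

\subsection{Elliptic Interface Problems}

Disjoint closed hypersurfaces $\Gamma_1,\dots,\Gamma_K$ inside a bounded domain $\Omega\subset\mathbb R^d$ cut it into connected subdomains $\Omega_0,\dots,\Omega_K$, with $\partial\Omega\subset\partial\Omega_0$. Put $\Sigma=\partial\Omega\cup\Gamma_1\cup\dots\cup\Gamma_K$. The unit normal $\mathbf n$ on $\Sigma$ points outward on $\partial\Omega$, and from the $+$ side to the $-$ side on $\Gamma_k$. We write $[q]=q^+-q^-$ on $\Gamma_k$ and $[q]=q$ on $\partial\Omega$, so that boundary values count as jumps.

Let $H^m_\pw=\bigoplus_jH^m(\Omega_j)$. Derivatives are always taken within the subdomains, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Thus $H^1_0(\Omega)=\{q\in H^1_\pw:[q]=0\text{ on }\Sigma\}$. The problem is
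\begin{equation}\label{e.strong}
\begin{aligned}
-\nabla\cdot(\beta\nabla u)&=f&&\text{in each }\Omega_j,\\
[u]=v_k,\quad[\beta\nabla u\cdot\mathbf n]&=w_k&&\text{on each }\Gamma_k,\\
u&=g&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
For vector fields set $\langle p,q\rangle=\int_\Omega\beta p\cdot q$. The weak form of \eqref{e.strong} asks for $u\in H^1_\pw$ with $[u]=v_k$ on $\Gamma_k$, $u=g$ on $\partial\Omega$, and
\begin{equation}\label{e.weak}
\langle\nabla u,\nabla\chi\rangle=\int_\Omega f\chi+\sum_k\int_{\Gamma_k}w_k\chi
\qquad\text{for all }\chi\in H^1_0(\Omega).
\end{equation}

\subsection{Network and Training Objective}

On $\Omega_j$, a DSAN with parameter $\theta\in\Theta$ has the form $u_\theta=u_\theta^{\rm sh}+u_{\theta,j}^{\rm ad}$, a shared part plus an adapter. We need only this splitting and the property $u_\theta\in H^2_\pw$, which holds for smooth activations such as $\tanh$.

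A function $\widetilde u\in H^2_\pw$ has $Q=3K+2$ residuals:
\begin{align*}
R_j&=-\nabla\cdot(\beta\nabla\widetilde u)-f\ \text{ in }\Omega_j,
& B&=\widetilde u-g\ \text{ on }\partial\Omega,\\
J_k&=[\widetilde u]-v_k\ \text{ on }\Gamma_k,
& F_k&=[\beta\nabla\widetilde u\cdot\mathbf n]-w_k\ \text{ on }\Gamma_k.
\end{align*}
They carry the positive weights $\lambda_{\rm PDE}/(K+1)$, $\lambda_{\rm BC}$, $\lambda_{\rm jump}/K$, and $\lambda_{\rm flux}/K$, respectively. List them as $r_\alpha(\widetilde u)$, $1\le\alpha\le Q$, with weights $\omega_\alpha$, domains $D_\alpha$, and collocation points $x_{\alpha,1},\dots,x_{\alpha,N_\alpha}\in D_\alpha$. The residual functional, the population loss, and the empirical loss are
\begin{gather*}
\mathcal J_{\rm c}(\widetilde u)=\sum_\alpha\|r_\alpha(\widetilde u)\|^2_{L^2(D_\alpha)},\qquad
\mathcal L_{\rm c}(\theta)=\sum_\alpha\frac{\omega_\alpha}{|D_\alpha|}\|r_\alpha(u_\theta)\|^2_{L^2(D_\alpha)},\\
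\widehat{\mathcal L}_N(\theta)=\sum_\alpha\frac{\omega_\alpha}{N_\alpha}\sum_{i=1}^{N_\alpha}|r_\alpha(u_\theta)(x_{\alpha,i})|^2 .
\end{gather*}
If $c_1$ and $c_2$ are the least and the greatest of the numbers $\omega_\alpha/|D_\alpha|$, then
\begin{equation}\label{e.equiv}
c_1\mathcal J_{\rm c}(u_\theta)\le\mathcal L_{\rm c}(\theta)\le c_2\mathcal J_{\rm c}(u_\theta).
\end{equation}

\section{Stability, Error and Complexity Analysis}\label{s.analysis}

We treat stability first, then the trained network, and finally the cost of the proof. The standing hypotheses are those of \cite{LKYX}.

\begin{assumption}\label{a.reg}
The boundary $\partial\Omega$ and the interfaces $\Gamma_k$ are of class $C^{1,1}$. The matrix $\beta$ is symmetric, belongs to $W^{1,\infty}$ on each $\Omega_j$, and satisfies $\beta_{\min}I\le\beta\le\beta_{\max}I$ with $\beta_{\min}>0$. Moreover, $f\in L^2(\Omega)$, $g\in H^{3/2}(\partial\Omega)$, $v_k\in H^{3/2}(\Gamma_k)$, and $w_k\in H^{1/2}(\Gamma_k)$.
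\end{assumption}

Subtracting a piecewise $H^1$ function with the prescribed jumps and applying the Lax--Milgram lemma gives a unique weak solution $u$. By Green's formula, a function in $H^2_\pw$ solves \eqref{e.strong} if and only if it is a weak solution. Hence $u$ is the exact solution considered in \cite{LKYX}, although we never need to know that it lies in $H^2_\pw$.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the geometry, $\beta_{\min}$, and the norms $\|\beta\|_{W^{1,\infty}(\Omega_j)}$.

\subsection{Residual Stability Analysis}

\paragraph{The solution operator.}
For $p\in L^2(\Omega)^d$, define $Sp\in H^1_0(\Omega)$ by
\begin{equation}\label{e.S}
\langle\nabla Sp-p,\nabla\chi\rangle=0\qquad\text{for all }\chi\in H^1_0(\Omega).
\end{equation}
The Lax--Milgram lemma and Poincar\'e's inequality give
\begin{equation}\label{e.energy}
\|Sp\|+\|\nabla Sp\|\le C\|p\|,\qquad S\nabla\chi=\chi\quad\text{for }\chi\in H^1_0(\Omega).
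\end{equation}

\paragraph{Normal coordinates.}
We use the tubular neighborhood theorem for compact $C^{1,1}$ hypersurfaces; see \cite{DZ} and \cite[Theorem~4.8]{Fed}. It provides $\rho>0$ such that
\[
(y,s)\longmapsto y-s\,\mathbf n(y)
\]
is a bi-Lipschitz map of $\Sigma\times(-2\rho,2\rho)$ onto $U=\{x:\operatorname{dist}(x,\Sigma)<2\rho\}$. As a function on $U$, the coordinate $s$ is the signed distance to $\Sigma$. It is $C^1$, with Lipschitz gradient $\nu=\nabla s=-\mathbf n(y)$. The half $U^+=\{0<s<2\rho\}$ lies in $\Omega$, on the $+$ side of every interface.

With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, put
\[
\eta=\max\{0,\,1-|s|/\rho\},\qquad X_i=\eta\,(\mathbf e_i-\nu_i\nu)\quad(1\le i\le d),
\]
both extended by zero outside $U$. These are Lipschitz on $\mathbb R^d$, and $X_i\cdot\nu=0$. We write $\partial_X=X\cdot\nabla$, acting on vector fields componentwise.

The first result says that the $L^2$ bound for $Sp$ survives one tangential derivative of $p$.

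\begin{lemma}[Absorption of a tangential derivative]\label{l.absorb}
For $X\in\{X_1,\dots,X_d\}$ and $p\in(H^1_\pw)^d$,
\[
\|S\partial_Xp\|\le C\|p\|.
\]
\end{lemma}

The second says that the jump of a function needs to be differentiated only in these directions.

\begin{proposition}[Error representation]\label{p.rep}
Let $z\in H^1_\pw$ with $[z]\in H^1(\Sigma)$. Define $\zeta=\eta\,[z](y)$ on $U^+$ and $\zeta=0$ elsewhere. Then $\zeta\in H^1_\pw$, $\|\zeta\|\le C\|[z]\|_{L^2(\Sigma)}$, and
\begin{equation}\label{e.rep}
z=S\nabla z+\eta\zeta-2S(\zeta\nabla\eta)-\sum_{i=1}^dS\partial_{X_i}(\zeta\mathbf e_i).
\end{equation}
\end{proposition}

By \eqref{e.energy} and Lemma~\ref{l.absorb}, every term after the first on the right of \eqref{e.rep} has norm at most $C\|\zeta\|$. Therefore
\begin{equation}\label{e.key}
\|z\|\le\|S\nabla z\|+C\|[z]\|_{L^2(\Sigma)} .
\end{equation}
When $z$ is the error, $[z]$ consists of the residuals $B$ and $J_k$, and the energy estimate bounds $S\nabla z$ by the residuals $R_j$ and $F_k$. This gives \cite[Theorem~3.2]{LKYX}.

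\begin{theorem}[Residual-to-solution stability]\label{t.stab}
Under Assumption~\ref{a.reg}, every $\widetilde u\in H^2_\pw$ satisfies
\[
\|\widetilde u-u\|\le C\,\mathcal J_{\rm c}(\widetilde u)^{1/2}.
\]
\end{theorem}

\subsection{Generalization and Approximation Error}

Let $\mathcal G_\alpha=\{|r_\alpha(u_\theta)|^2:\theta\in\Theta\}$. Its Rademacher complexity is
\[
\mathfrak R_{N_\alpha}(\mathcal G_\alpha)=\mathbb E\sup_{G\in\mathcal G_\alpha}\frac1{N_\alpha}\sum_{i=1}^{N_\alpha}\sigma_iG(x_{\alpha,i}),
\]
where the $\sigma_i$ are independent uniform signs and the expectation is over both the signs and the points. As usual, such suprema are understood to be measurable. Defining the complexity with an absolute value would only enlarge the bounds below.

\begin{assumption}[Sampling and residual classes]\label{a.samp}
For each $\alpha$, the points $x_{\alpha,i}$ are independent and uniform on $D_\alpha$, and they are drawn once, before training. The set $\Theta$ is compact, and $0\le G\le M_\alpha<\infty$ for all $G\in\mathcal G_\alpha$.
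\end{assumption}

Different residuals may share their points, as $J_k$ and $F_k$ do in \cite{LKYX}. For $\delta\in(0,1)$, the sampling error is
\[
\Delta_N(\delta)=\sum_\alpha\omega_\alpha\left[2\mathfrak R_{N_\alpha}(\mathcal G_\alpha)+M_\alpha\sqrt{\frac{\log(2Q/\delta)}{2N_\alpha}}\right].
\]
Fix any reference function $u^{\rm sh}$ on $\Omega$, and let $u_j^{\rm ad}=(u-u^{\rm sh})|_{\Omega_j}$. The two approximation errors are
\begin{align*}
\varepsilon_{\rm app}&=\inf_{\theta\in\Theta}\|u_\theta-u\|_{H^2_\pw},\\
\varepsilon_{\rm SA}&=\inf_{\theta\in\Theta}\Big[\sum_{j=0}^K\big(\|u^{\rm sh}-u^{\rm sh}_\theta\|_{H^2(\Omega_j)}+\|u_j^{\rm ad}-u^{\rm ad}_{\theta,j}\|_{H^2(\Omega_j)}\big)^2\Big]^{1/2},
\end{align*}
where a function outside $H^2$ is given infinite norm. We can now state the main theorem of \cite{LKYX}.

\begin{theorem}[Total error bound]\label{t.total}
Let Assumptions~\ref{a.reg} and~\ref{a.samp} hold, and let the trained parameter $\widehat\theta\in\Theta$ satisfy $\widehat{\mathcal L}_N(\widehat\theta)\le\inf_\Theta\widehat{\mathcal L}_N+\varepsilon_{\rm opt}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
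\begin{align*}
\|u_{\widehat\theta}-u\|_{L^2(\Omega)}
&\le C\big[C_{\rm app}\varepsilon_{\rm app}^2+\varepsilon_{\rm opt}+2\Delta_N(\delta)\big]^{1/2}\\
&\le C\big[C_{\rm app}\varepsilon_{\rm SA}^2+\varepsilon_{\rm opt}+2\Delta_N(\delta)\big]^{1/2}.
\end{align*}
Here $C$ and $C_{\rm app}$ depend only on the geometry, $\beta_{\min}$, the norms $\|\beta\|_{W^{1,\infty}(\Omega_j)}$, and the loss weights.
\end{theorem}

\subsection{Proof Complexity Analysis}

The passage from Theorem~\ref{t.stab} to Theorem~\ref{t.total} is standard, so the saving lies in stability. The version of \cite{LKYX} available to us states its regularity lemma but omits the appendix of proofs. We therefore compare with the usual duality argument from that lemma, which is short only as long as the lemma is quoted. Written out in full, it has five steps:
\begin{enumerate}
\item[(i)] bound the tangential derivatives of the gradient of the dual solution, by difference quotients in flattened charts or by flows;
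\item[(ii)] solve the equation for the second normal derivative;
\item[(iii)] prove interior $H^2$ estimates and patch the local estimates together;
\item[(iv)] take traces of the dual flux on $\Sigma$;
\item[(v)] pair the dual equation with the error by Green's formula.
\end{enumerate}
Lemma~\ref{l.absorb} is the counterpart of step (i). Steps (ii)--(v) are replaced by Proposition~\ref{p.rep}, which is an application of the product rule, and by the basic energy estimate. No second derivative of a weak solution is ever constructed.

\begin{remark}
The argument does not contain a disguised proof of the regularity lemma. The proof of \eqref{e.key} uses the smoothness of $\beta$ only along trajectories of the $X_i$. Hence \eqref{e.key} holds for any bounded, measurable, uniformly elliptic $\beta$ that is uniformly Lipschitz on the components of the surfaces $\{s=c\}\cap\Omega$, $0<|c|<\rho$. This is a curved version of the laminates of \cite{CKV}. Piecewise $H^2$ regularity is false in this class. For example, take a ball with concentric spherical interfaces and $\beta=b(|x|)I$, where $b$ jumps inside a subdomain. The solution of $-\nabla\cdot(\beta\nabla\phi)=1$ in $H^1_0(\Omega)$ has radial derivative $-r/(d\,b(r))$, which jumps there as well.
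\end{remark}

\section{Conclusions}\label{s.concl}

The total error bound of Luo, Kang, Yue and Xu follows from the weak formulation, an extension of the jumps along the normals, and one change of variables, together with the usual sampling estimate. Piecewise $H^2$ regularity is not needed. Since the stability proof makes no use of the architecture, it applies to any piecewise $H^2$ trial class trained with the same loss.

\appendix
\section{Proofs of the Theoretical Results}\label{a.proof}

Besides the Poincar\'e and trace inequalities, we use the fact that a bi-Lipschitz change of variables preserves $H^1$ and obeys the chain rule \cite[Theorem~2.2.2]{Zie}.

\subsection{Proof of Lemma~\ref{l.absorb}}

\paragraph{The flow.}
Let $T_t$ be the flow of $X$, with $|t|$ small, and write $q^t=q\circ T_t$. Since $X\cdot\nabla s=0$, the flow preserves $\Sigma$, and hence maps each $\Omega_j$ onto itself. Gronwall's inequality gives
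\[
\operatorname{Lip}(T_t-\mathrm{id})\le e^{|t|\operatorname{Lip}X}-1 .
\]
Thus $T_t$ is bi-Lipschitz, $DT_t=I+O(t)$ almost everywhere, and $\chi\mapsto\chi^t$ is a bijection of $H^1_0(\Omega)$ that changes norms by a bounded factor. Also $\beta^t=\beta+O(t)$, because each trajectory stays in one subdomain. The chain rule and a change of variables now give
\begin{equation}\label{e.change}
\|\nabla(\chi^t)-(\nabla\chi)^t\|\le C|t|\,\|\nabla\chi\|,\qquad
|\langle p^t,q^t\rangle-\langle p,q\rangle|\le C|t|\,\|p\|\,\|q\|
\end{equation}
for $\chi\in H^1_0(\Omega)$ and $p,q\in L^2(\Omega)^d$. Finally, for $q\in H^1_\pw$,
\begin{equation}\label{e.quot}
\frac{q^t-q}{t}=\frac1t\int_0^t(\partial_Xq)^\tau\,d\tau\longrightarrow\partial_Xq
\quad\text{in }L^2(\Omega)\text{ as }t\to0 .
\end{equation}
The identity holds for piecewise smooth $q$ and extends by density. The limit follows from the continuity of $\tau\mapsto h^\tau$ in $L^2$ for each $h\in L^2$, which is also obtained by density.

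\paragraph{The estimate.}
Let $\phi=Sp$, so that $\|\nabla\phi\|\le C\|p\|$. For fixed $t$, define $\chi\in H^1_0(\Omega)$ by
\[
\chi^t=\phi^t-S(p^t)=(\phi^t-\phi)-S(p^t-p).
\]
Use ellipticity and \eqref{e.S} for $p^t$, and then \eqref{e.change}:
\[
\beta_{\min}\|\nabla(\chi^t)\|^2
\le\langle\nabla(\phi^t)-p^t,\nabla(\chi^t)\rangle
\le\langle\nabla\phi-p,\nabla\chi\rangle+C|t|\,\|p\|\,\|\nabla\chi\| .
\]
The first term on the right vanishes by \eqref{e.S}. Since $\|\nabla\chi\|\le C\|\nabla(\chi^t)\|$, Poincar\'e's inequality yields $\|\chi^t\|\le C|t|\,\|p\|$, that is,
\[
\Big\|\frac{\phi^t-\phi}{t}-S\,\frac{p^t-p}{t}\Big\|\le C\|p\| .
\]
Let $t\to0$. By \eqref{e.quot} and \eqref{e.energy}, $\|\partial_X\phi-S\partial_Xp\|\le C\|p\|$. The lemma follows, because $\|\partial_X\phi\|\le\|\nabla\phi\|\le C\|p\|$. \qed

\subsection{Proof of Proposition~\ref{p.rep}}

Let $h=[z](y)$ on $U^+$. Normal coordinates are bi-Lipschitz and $h$ does not depend on $s$, so
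\[
h\in H^1(U^+),\qquad\|h\|_{L^2(U^+)}\le C\|[z]\|_{L^2(\Sigma)},\qquad\nu\cdot\nabla h=0 .
\]
As $\eta$ vanishes for $s\ge\rho$, the function $\zeta=\eta h$, extended by zero, lies in $H^1_\pw$ and obeys the stated bound.

The vector $\nabla\eta$ is parallel to $\nu$, and $\nabla h$ is orthogonal to $\nu$. Hence $\partial_{X_i}\zeta=\eta^2\partial_ih$ on $U^+$, and
\begin{equation}\label{e.product}
\nabla(\eta\zeta)=2\eta h\nabla\eta+\eta^2\nabla h
=2\zeta\nabla\eta+\sum_{i=1}^d\partial_{X_i}(\zeta\mathbf e_i).
\end{equation}
The first and last expressions both vanish almost everywhere outside $U^+$, so they agree throughout $\Omega$.

The trace of $\eta\zeta$ on $\Sigma$ is $[z]$ from $U^+$ and zero from the other side. Therefore $z-\eta\zeta\in H^1_0(\Omega)$, and \eqref{e.energy} gives $z-\eta\zeta=S\nabla z-S\nabla(\eta\zeta)$. Substituting \eqref{e.product} proves \eqref{e.rep}. \qed

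\subsection{Proof of Theorem~\ref{t.stab}}

Let $z=\widetilde u-u$. Then $[z]=B$ on $\partial\Omega$ and $[z]=J_k$ on $\Gamma_k$, so $\|[z]\|_{L^2(\Sigma)}\le\mathcal J_{\rm c}(\widetilde u)^{1/2}$. Moreover $[z]\in H^1(\Sigma)$, since $g$, $v_k$, and the traces of $\widetilde u$ lie in $H^{3/2}$. Thus \eqref{e.key} applies.

Put $\phi=S\nabla z$. By \eqref{e.S}, Green's formula for $\widetilde u$, and \eqref{e.weak},
\[
\beta_{\min}\|\nabla\phi\|^2\le\langle\nabla z,\nabla\phi\rangle
=\sum_j\int_{\Omega_j}R_j\phi+\sum_k\int_{\Gamma_k}F_k\phi
\le C\mathcal J_{\rm c}(\widetilde u)^{1/2}\|\nabla\phi\| .
\]
The last step uses the Poincar\'e and trace inequalities. Hence $\|S\nabla z\|\le C\mathcal J_{\rm c}(\widetilde u)^{1/2}$, and \eqref{e.key} completes the proof. \qed

\subsection{Proof of Theorem~\ref{t.total}}

\paragraph{Sampling.}
We use McDiarmid's inequality \cite{McD}: if a function $Z$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\mathbb P(Z>\mathbb EZ+\tau)\le\exp(-2\tau^2/(nc^2))$ for $\tau>0$.

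Fix $\alpha$, omit it from the notation, and set
\[
Z_\pm=\sup_{G\in\mathcal G}\ \pm\Big(\mathbb EG-\frac1N\sum_iG(x_i)\Big).
\]
Let $(x_i')$ be an independent copy of the sample. Jensen's inequality and the symmetry of each pair $(x_i,x_i')$ give
\[
\mathbb EZ_\pm\le\mathbb E\sup_{G\in\mathcal G}\frac1N\sum_i\sigma_i\big(G(x_i')-G(x_i)\big)\le2\mathfrak R_N(\mathcal G).
\]
Moving one point changes $Z_\pm$ by at most $M/N$. So each of $Z_\pm$ exceeds $2\mathfrak R_N(\mathcal G)+M\sqrt{\log(2Q/\delta)/(2N)}$ with probability at most $\delta/(2Q)$. Take a union bound over the $Q$ indices and the two signs, and sum with the weights $\omega_\alpha$. With probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}|\mathcal L_{\rm c}(\theta)-\widehat{\mathcal L}_N(\theta)|\le\Delta_N(\delta).
\]

\paragraph{Optimization.}
On this event, every $\theta\in\Theta$ satisfies
\begin{equation}\label{e.oracle}
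\mathcal L_{\rm c}(\widehat\theta)
\le\widehat{\mathcal L}_N(\theta)+\varepsilon_{\rm opt}+\Delta_N(\delta)
\le\mathcal L_{\rm c}(\theta)+\varepsilon_{\rm opt}+2\Delta_N(\delta).
\end{equation}

\paragraph{Approximation.}
Let $z=u_\theta-u$. If $z\in H^2_\pw$, then $u\in H^2_\pw$ solves \eqref{e.strong}, and the residuals of $u_\theta$ are $-\nabla\cdot(\beta\nabla z)$, $z|_{\partial\Omega}$, $[z]$, and $[\beta\nabla z\cdot\mathbf n]$. The product rule and the trace inequality bound each of their $L^2$ norms by $C\|z\|_{H^2_\pw}$. With \eqref{e.equiv}, this gives
\[
\mathcal L_{\rm c}(\theta)\le C_{\rm app}\|u_\theta-u\|^2_{H^2_\pw},
\]
which is trivially true if $z\notin H^2_\pw$. Insert this into \eqref{e.oracle} and take the infimum over $\theta$. By Theorem~\ref{t.stab} and \eqref{e.equiv},
\[
\|u_{\widehat\theta}-u\|^2\le\frac{C^2}{c_1}\,\mathcal L_{\rm c}(\widehat\theta)
\le\frac{C^2}{c_1}\big[C_{\rm app}\varepsilon_{\rm app}^2+\varepsilon_{\rm opt}+2\Delta_N(\delta)\big].
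\]
Finally, $u-u_\theta=(u^{\rm sh}-u^{\rm sh}_\theta)+(u_j^{\rm ad}-u_{\theta,j}^{\rm ad})$ on $\Omega_j$, so the triangle inequality gives $\varepsilon_{\rm app}\le\varepsilon_{\rm SA}$. \qed

\end{document}
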